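# Which Stable Intervals Can Be Certified? An Exact Criterion under a Smoothness Margin and Gaussian Autoregressive Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable interval is a period of prescribed length on which the mean of a time series, or one of its derivatives, stays inside a tolerance band. We determine for which mean functions the existence of such an interval can be certified, and we construct one test that succeeds for all of them. The length is fixed, tests must be valid for all means whose $k$-th derivative, $k\ge2$, is bounded by a known constant $L$, and the alternatives obey a fixed bound $L_0<L$. To each alternative we attach a certification margin $\Gamma_n$, built from local distances to the null hypothesis. For Gaussian autoregressive errors with time-varying coefficients, a sequence of alternatives can be separated from the null hypothesis with vanishing error probabilities if and only if $\Gamma_n\to\infty$. Our test does not know the alternative, yet it is consistent against every such sequence, with no loss in rate, constant or sample size. The same holds for certification by a deadline when the data arrive sequentially. The level and power guarantees extend to non-Gaussian errors that admit a strong approximation. Examples give exact detection thresholds and the optimal order of the monitoring delay.

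## 1 Introduction

An operator waiting for a plant to settle, or an engineer looking for a voltage plateau, needs a positive statement: the signal has stayed inside a tolerance band for long enough. When a test does not deliver this statement, there are two possible explanations. Either the data cannot support it, or a better test would have found it. This paper asks whether the second explanation can be ruled out.

Consider the model
$$X_{i,n}=\mu(i/n)+\varepsilon_{i,n},\qquad i=1,\dots,n,$$
with a smooth mean $\mu$ and dependent, non-stationary errors. For a signal $d$ such as $\mu$ or $\mu'$, a duration $\delta$ and a tolerance $\Delta$, Heinrichs (2026a) introduced the hypotheses
$$H_0:d_\infty\ge\Delta\quad\text{vs.}\quad H_1:d_\infty<\Delta,\qquad d_\infty=\inf_{t\in[0,1-\delta]}\ \sup_{s\in[t,t+\delta]}|d(s)|.$$
Call a sequence of alternatives *detectable* if some sequence of tests has size tending to zero and power tending to one against it. These tests may be designed with full knowledge of the alternatives. We want to know which sequences are detectable, and whether a single test is consistent against all of them.

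This is much more than minimax optimality, which concerns the hardest alternatives at a given distance $\Delta-d_\infty$. In nonparametric problems it is usually impossible. Following Fan et al. (2015), Kock and Preinerstorfer (2019) call such a test asymptotically unenhanceable. They show that none of asymptotic size below one exists for a simple null hypothesis in a broad class of models of growing dimension. The same obstruction applies to the relevant-change hypotheses of Bücher et al. (2021), see Section 4.3.

Earlier work leaves both questions open. Heinrichs (2026a) gives a conservative Gumbel calibration and proves consistency against fixed alternatives. Heinrichs (2026b) develops sequential tests with vanishing delay, and observes that false certifications depend on boundedly many points. We use this observation. The exact constants of Lepski and Tsybakov (2000) and Dümbgen and Spokoiny (2001) are minimax results for finding a deviation. Benchmarks for individual functions are known for confidence intervals under shape constraints (Cai et al., 2013) and for certified Lipschitz optimization with adaptive queries (Bachoc et al., 2021; Zhao, 2026). Those bounds match up to constant or logarithmic factors, or exactly in the limit of vanishing error level for a fixed function.

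We answer both questions in the following setting. The duration $\delta>0$ is fixed, the null hypothesis is restricted by a known bound $|\mu^{(k)}|\le L$ with $k\ge2$, and the alternatives satisfy $|\mu^{(k)}|\le L_0$ for a fixed $L_0<L$. For Gaussian time-varying autoregressive errors, Theorem 3 shows that a sequence is detectable exactly when an explicit quantity $\Gamma_n$ diverges, and that one test is consistent against all such sequences. The test can be run online. In the same setting, it meets every deadline that a rule with vanishing error probabilities can meet. Gaussianity is needed only for the lower bounds.

The main technical difficulty is that the optimal kernel and bandwidth depend on $\mu$ and on the location. An ordinary search over bandwidths has a diverging cost, which an exact result cannot afford. We let each candidate null function choose the scale at which it is examined, which costs a single extra comparison. A dichotomy for least favorable perturbations shows that a candidate either chooses the right scale or is easy to exclude. The matching lower bound hides perturbations of different sizes so that every window contains one of them.

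Section 2 sets out the model. Section 3 defines the margin and the test and states the main results. Section 4 contains the underlying projection theory and error bounds, Section 5 works out examples, and Section 6 gives the proofs.

## 2 Stable-interval Hypotheses and Error Model

### 2.1 Windows and Hypotheses

Fix integers $k\ge2$ and $0\le m<k$, constants $0<L_0<L$, a duration $\delta\in(0,1]$ and a level $\alpha\in(0,1)$. Let $\mathcal H(L)$ be the class of functions on $[0,1]$ whose $(k-1)$-th derivative is $L$-Lipschitz. We write this as $|f^{(k)}|\le L$. The signal is $d=\mu^{(m)}$, after subtracting any known reference curve from the data. Heinrichs (2026a) works with $k=3$ and $m\in\{0,1\}$. Put
$$h=n^{-1/(2k+1)},\qquad \gamma=\frac{k-m}{2k+1},\qquad N=2\lceil1/\delta\rceil .$$

A *window* is a closed subinterval of $[0,1]$ of length $\delta$. It is *stable* for $f$ if $|f^{(m)}|<\Delta$ on it. At the horizon $u\in[\delta,1]$, the observations with $i\le nu$ are available, and the null hypothesis is
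$$H_0^{(u)}=\{f\in\mathcal H(L):\text{no window in }[0,u]\text{ is stable for }f\}.$$
The retrospective problem is the case $u=1$. Some known smoothness bound is unavoidable, since spikes between the design points can destroy all stable windows without affecting the data.

The tolerance $\Delta$ may depend on $n$, but stays in a fixed compact subset of $(0,\infty)$. Constants $C$ depend only on this set, on $k,m,L_0,L,\delta,\alpha$ and on the error model. All $o(1)$ terms are uniform in $\mu$, $u$ and $\Delta$.

### 2.2 Non-stationary Errors and Long-run Variance

The guarantees for our test require only a strong approximation.

**Assumption 1.** There is a Lipschitz function $\sigma:[0,1]\to(0,\infty)$ such that the errors can be coupled with independent standard normal variables $V_1,\dots,V_n$ with
$$\max_{j\le n}\Big|\sum_{i\le j}\{\varepsilon_{i,n}-\sigma(i/n)V_i\}\Big|=o_{\mathbb P}\big(\sqrt{nh/\log n}\big).$$

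For example, let $\varepsilon_{i,n}=H(i/n,\mathcal F_i)$ be centered and locally stationary as in Zhou and Wu (2009). Suppose that fourth moments are bounded, that $H$ is Lipschitz in $L^2$, and that the $L^4$ physical dependence measure at lag $j$ is $O(j^{-3})$. Theorem 3.1 of Mies and Steland (2023) then gives a coupling with error $O_{\mathbb P}(n^{2/5}\sqrt{\log n})$, where $\sigma^2$ is the local long-run variance. If $\sigma^2$ is positive and Lipschitz, Assumption 1 follows for all $k\ge3$.

For lower bounds we specify the law of the errors.

**Assumption 2.** For some $p_0\ge0$ and independent standard normal $V_i$,
$$\varepsilon_{i,n}=\sum_{l=1}^{p_0}\theta_l(i/n)\,\varepsilon_{i-l,n}+\varsigma(i/n)V_i,\qquad \varepsilon_{i,n}=0\ \text{ for }i\le0 .$$
The functions $\theta_l$ and $\varsigma$ are Lipschitz, $\varsigma$ and $1-\sum_l\theta_l$ are positive on $[0,1]$, and the variances of the errors are uniformly bounded. We set $\sigma=\varsigma/(1-\sum_l\theta_l)$.

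Assumption 2 implies Assumption 1. Indeed, write $\sum_{i\le j}\sigma(i/n)V_i$ as a linear combination of the errors. Its last $p_0$ coefficients are bounded and the others equal $1+O(1/n)$. The coupling error is therefore $O(\max_i|\varepsilon_{i,n}|)=O_{\mathbb P}(\sqrt{\log n})$.

We estimate $\sigma$ from differences of block sums. Let $S_j$ be the sum of the $j$-th block of $\ell=\lceil nh/\log n\rceil$ observations, and let
$$Y_j=\Big\{\ell\tbinom{2k}{k}\Big\}^{-1/2}\sum_{l=0}^k(-1)^l\tbinom kl S_{(k+1)j-l}.$$
Define $\hat\sigma^2(x)$ as the average of $Y_j^2$ over the last $\lceil\log^2n\rceil$ indices with $(k+1)j\ell\le nx$. If there are fewer such indices, use the first $\lceil\log^2n\rceil$. For large $n$, only data up to time $\max(x,\delta)$ enter.

## 3 The Certification Margin and the Mask Test

### 3.1 Local Distances and the Certification Margin

The cost of moving the signal out of the band at a point $x\in[0,u]$ is
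$$D_n(x)=\frac{\sqrt n}{\sigma(x)}\inf\big\{\|f-\mu\|_{L^2[0,u]}:f\in\mathcal H(L),\ |f^{(m)}(x)|\ge\Delta\big\}.$$
For a window $W\subset[0,u]$ and $c\in\mathbb R$, define the packing sum
$$\Lambda_n(W,c)=\sup_S\sum_{x\in S}\exp\big\{-\tfrac12(D_n(x)-c)_+^2\big\},$$
where $S$ ranges over the subsets of $W$ whose points are at least $h$ apart. The *certification margin* is
$$\Gamma_n=\Gamma_n(\mu,u,\Delta)=\sup\{c\ge0:\Lambda_n(W,c)<1\text{ for some window }W\subset[0,u]\},$$
with $\sup\emptyset=0$. If the best window has $M$ separated points at distance about $D$, and its other points are much further away, then $\Gamma_n$ is about $(D-\sqrt{2\log M})_+$. The definition requires no regularity of the extremal set.

Our benchmark is the smallest total error of a test designed for $\mu$,
$$\mathcal R_n=\mathcal R_n(\mu,u,\Delta)=\inf_T\Big\{\sup_{f\in H_0^{(u)}}\mathbb E_fT+\mathbb E_\mu(1-T)\Big\}.$$
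Here $T$ ranges over all tests based on the data up to time $u$. Detectability means $\mathcal R_n\to0$.

### 3.2 The Mask Test

For $f\in\mathcal H(L)$, let $R_f(t)=\sum_{i\le nt}\{X_{i,n}-f(i/n)\}$, and put $q=\{\frac12\log(8N/\alpha)\}^{1/2}$. We say that $f$ *passes the mask of width* $r\ge1$ at $x\in[0,u]$ if
$$|R_f(t)-R_f(x)|\le q\,\hat\sigma(x)\sqrt{nhr}\,\Big(1+\frac{|t-x|}{hr}\Big)\quad\text{for all }t\in[0,u]\text{ with }|t-x|\le h\log n. \tag{1}$$
The boundary has the shape of the V-mask of Barnard (1959). Confidence sets defined by residual sums appear in Davies et al. (2009).

Each candidate $f$ selects a width of its own. Let $I(x,r)=[x-rh,x]$ if $x\ge\delta/2$, and $I(x,r)=[x,x+rh]$ otherwise. Put
$$e(f,x,r)=\inf_{\nu\in\mathcal H(L_0)}\ \sup_{I(x,r)}|f-\nu| .$$
Let $r(f,x)$ be the smallest maximizer of $r^{-3/2}e(f,x,r)$ over $r\in\{1,2,4,\dots\}\cap[1,\log n]$. This width depends neither on the data nor on $u$.

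A point $x$ is *cleared* if no $f\in\mathcal H(L)$ with $|f^{(m)}(x)|\ge\Delta$ passes both masks of widths $1$ and $r(f,x)$ at $x$. A window in $[0,u]$ is *certified* if all its points are cleared, in line with the intersection-union principle (Berger, 1982). The *mask test* $T_{n,u}$ rejects if some window is certified.

**Theorem 1 (Error control).** Under Assumption 1,
$$\sup_{\mu\in\mathcal H(L)}\mathbb P_\mu(\text{a window that is not stable is certified at some horizon})\le\alpha+o(1).$$
In particular, $T_{n,u}$ has size at most $\alpha+o(1)$.

### 3.3 Optimality at Every Alternative

The margin controls both the error of the mask test and that of the best possible test.

**Theorem 2 (Error probabilities and the margin).** There is a constant $C$ such that the following statements hold for all $\mu\in\mathcal H(L_0)$.

1. Under Assumption 1, $\ \mathbb P_\mu(T_{n,u}=0)\le10\exp\{-\frac12(\Gamma_n-C)_+^2\}+o(1)$.
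2. Under Assumption 2, for every $c>0$ and $n\ge n_0(c)$, the inequality $\Gamma_n<c$ implies $\mathcal R_n\ge\exp\{-C(1+c)^2\}$.
3. Under Assumption 2, $\ \mathbb P_\mu(T_{n,u}=0)\le C\,\mathcal R_n^{1/C}+o(1)$.

Our main result follows from these bounds and from their sharper versions in Section 4.2.

**Theorem 3 (Exact criterion and universality).** Let Assumption 2 hold, and let $\mu_n\in\mathcal H(L_0)$, $u_n$ and $\Delta_n$ be arbitrary sequences as in Section 2.1. The following are equivalent.

1. The margin $\Gamma_n(\mu_n,u_n,\Delta_n)$ tends to infinity.
2. Some sequence of tests of $H_0^{(u_n)}$ has size tending to zero and power at $\mu_n$ tending to one.
3. For every $\alpha\in(0,1)$, the mask test has power at $\mu_n$ tending to one.

Suppose instead only that some sequence of tests has $\limsup$ of its size below one and power at $\mu_n$ tending to one. Then, for all $\alpha\in(0,1)$ and $\eta>0$, the mask test has power tending to one when $\mu_n$ is sampled at $\lceil(1+\eta)n\rceil$ design points.

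Thus the mask test is asymptotically unenhanceable on $\mathcal H(L_0)$. By the last assertion, even a competitor of fixed level that knows the alternative cannot achieve consistency with a fixed fraction fewer observations.

**Remark 4 (One mask).** Without the second mask, the test does not involve $L_0$, and clearing a point amounts to two linear feasibility problems. This version clears fewer points, so Theorem 1 applies to it. The last assertion of Theorem 3 also remains true, as noted after the proof of Theorem 8. The second mask is what removes the factor $1+\eta$ for detectable sequences.

### 3.4 Sequential Certification

A later horizon adds constraints to (1), so a cleared point stays cleared. Let $\hat u_n$ be the first $u\in\{i/n\}\cap[\delta,1]$ with $T_{n,u}=1$, and $\hat u_n=\infty$ if there is none. A stopping rule makes a *false certification* if it stops before a stable window has been completed. By Theorem 1, $\hat u_n$ does so with probability at most $\alpha+o(1)$.

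**Corollary 5 (Earliest certification).** Let Assumption 2 hold, $\mu_n\in\mathcal H(L_0)$ and $u_n\in\{i/n\}\cap[\delta,1]$. Let $\tilde u_n$ be stopping rules whose probability of false certification tends to zero uniformly on $\mathcal H(L)$. If $\mathbb P_{\mu_n}(\tilde u_n\le u_n)\to1$, then $\mathbb P_{\mu_n}(\hat u_n\le u_n)\to1$.

## 4 Localized Projection Theory

### 4.1 Least Favorable Perturbations

This subsection is deterministic. Let $J$ be a compact interval or $\mathbb R$, and let $|\mu^{(k)}|\le L_0$ on $J$. Norms and inner products are those of $L^2(J)$. For $x\in J$ and $a\ge0$, put
$$\mathcal C(x,a)=\{\phi\in L^2(J):|\mu^{(k)}+\phi^{(k)}|\le L,\ \phi^{(m)}(x)\ge a\},\qquad \Pi_\mu(x,a)=\inf_{\phi\in\mathcal C(x,a)}\|\phi\|.$$
The constants in the next two results depend only on $k,m,L_0,L$.

**Proposition 6 (Localization).** The function $\Pi_\mu(x,\cdot)$ is continuous and nondecreasing, with $\Pi_\mu(x,a)\le Ca^{1/(2\gamma)}$. For $a>0$, the infimum is attained at a unique $\psi$, and
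$$\langle\psi,\phi\rangle\ge\|\psi\|^2\quad\text{for all }\phi\in\mathcal C(x,a). \tag{2}$$
Define $b$ by $\|\psi\|=b^{k+1/2}$, and suppose that $b\le|J|$. Then $C^{-1}b^{k-m}\le a\le Cb^{k-m}$, we have $|\psi^{(j)}|\le Cb^{k-j}$ for $0\le j\le k$, and $\psi$ vanishes outside $[x-Cb,x+Cb]$.

For $\mu=0$ and $J=\mathbb R$, this is the optimal recovery problem (Donoho, 1994), where compact support is a known phenomenon (Leonov, 1997; Lepski and Tsybakov, 2000). We need bounds that are uniform in $\mu$ and hold up to the boundary of $J$.

The next result is the basis of the second mask. It says that (2) can be nearly sharp only if $\mu+\phi$ is visibly far from the smaller smoothness class at scale $b$.

**Proposition 7 (Strict separation).** There are $\zeta,\vartheta>0$ with the following property. In the setting of Proposition 6, let $I\subset J$ be an interval with endpoint $x$ and $b\le|I|\le2b$. Let $\phi\in\mathcal C(x,a)$, and suppose that $\sup_I|\mu+\phi-\nu|\le\zeta b^k$ for some $\nu$ with $|\nu^{(k)}|\le L_0$. Then
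$$\langle\psi,\phi\rangle\ge(1+\vartheta)\|\psi\|^2 .$$

### 4.2 Error Bounds in Terms of Packing Sums

**Theorem 8 (Certification of a given window).** Under Assumption 1, there is a constant $C_*$ such that, for all $\mu\in\mathcal H(L_0)$ and all windows $W\subset[0,u]$,
$$\mathbb P_\mu(W\text{ is not certified at horizon }u)\le10\,\Lambda_n(W,C_*)+o(1).$$

Let $\Psi$ denote the standard normal survival function.

**Theorem 9 (Lower bound for all tests).** Under Assumption 2, there is a constant $C$ such that the following holds for $c\in\mathbb R$, $M\ge C(1+|c|)$, $n\ge n_0(c,M)$ and $\mu\in\mathcal H(L_0)$. Suppose that every window $W\subset[0,u]$ contains a point with $D_n\le M$ or satisfies $\Lambda_n(W,c)\ge1$. Then every test of $H_0^{(u)}$ with size $\alpha'$ and type II error $\beta'$ at $\mu$ satisfies
$$\alpha'+e^{CM^2}\sqrt{\beta'}\ge\Psi(c+3)^N .$$

### 4.3 Contrast with Relevant-change Testing

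No universal test exists for the relevant-change hypothesis $\sup|\mu|\le\Delta$. This follows from the standard argument in Section 1.1 of Kock and Preinerstorfer (2019).

Let the errors be independent and standard normal. Choose $M_n=\lceil\log n\rceil$ nonnegative bumps $\psi_j\in\mathcal H(L_0)$ with disjoint supports and $\sum_i\psi_j(i/n)^2=\frac12\log M_n$. Each alternative $\Delta+\psi_j$ is detectable by a one-sided linear test. However, the uniform mixture of these alternatives has $\chi^2$-divergence at most $M_n^{-1/2}$ from the null point $\mu\equiv\Delta$. Every test of level $\alpha$ therefore has power at most $\alpha+o(1)$ at one of them.

## 5 Examples

The results of this paper are asymptotic, and we report no simulations. Instead we evaluate the criterion in some typical geometries. Throughout, Assumption 2 holds and $\mu\in\mathcal H(L_0)$ is fixed.

### 5.1 Order of Contact

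Let $u=1$, $d_\infty>0$ and $\Delta_n=d_\infty+\rho_n$ with $0<\rho_n\to0$. A window is *optimal* if the maximum of $|d|$ on it equals $d_\infty$. Let
$$\kappa=\min\{\|g\|_{L^2(\mathbb R)}:|g^{(k)}|\le1,\ g^{(m)}(0)\ge1\}.$$

**Proposition 10 (Detection thresholds).**

1. Suppose that $d_\infty-|d(x)|\ge c_0\operatorname{dist}(x,\mathcal E)^{k-m}$ on some optimal window, for some $c_0>0$ and a nonempty finite set $\mathcal E$. Then detectability is equivalent to $n^\gamma\rho_n\to\infty$.

2. Let $\mu\in C^k$. Suppose that all optimal windows contain a point $x_0$ in their interior, that $|d|<d_\infty$ away from $x_0$ on one of them, and that $d_\infty-|d(x)|\asymp|x-x_0|^p$ near $x_0$ with $p>k-m$. Put
$$\rho_n^*=L\Big\{\Big(1-\frac{k-m}{p}\Big)\frac{2\sigma^2(x_0)\log n}{(2k+1)\kappa^2L^2\,n}\Big\}^{\gamma}.$$
Then detectability holds if $\liminf\rho_n/\rho_n^*>1$ and fails if $\limsup\rho_n/\rho_n^*<1$.

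The mask test attains these thresholds without knowing the geometry. For $k=3$, a logarithm is needed for contact of order above three in the level case, and above two in the derivative case. For suitable $L_0$, part 1 covers the simulation examples $\mu_1,\mu_2,\mu_3$ of Heinrichs (2026a). The critical distance of the Gumbel test in that paper is at least of order $n^{-\gamma}\sqrt{\log n}$.

### 5.2 Monitoring Delay

**Proposition 11 (Optimal order of the delay).** Let $\Delta$ be fixed and $\tau>0$. Suppose that no window starting at or before $\tau$ is stable, that $|d(\tau)|=\Delta$, and that $\Delta-|d(t)|\ge c_0(t-\tau)$ on $[\tau,\tau+\delta+c_0]\subset[0,1]$ for some $c_0>0$. Then
$$\mathbb P_\mu(\hat u_n\le\tau+\delta+A_nn^{-\gamma})\to1\quad\text{whenever }A_n\to\infty .$$
No rule with uniformly vanishing probability of false certification achieves this for bounded $A_n$.

For $k=3$ and $m=0$, the delay is of order $n^{-3/7}$, far below the smoothing scale $n^{-1/7}$.

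## 6 Proofs

We repeatedly use an interpolation inequality. On an interval $I$ of length $l$, for $0\le j\le k$,
$$l^j\sup_I|g^{(j)}|\le C\big(l^{-1/2}\|g\|_{L^2(I)}+l^k\sup_I|g^{(k)}|\big). \tag{3}$$
It follows by subtracting a Taylor polynomial and using the equivalence of norms on polynomials of degree below $k$. The first term in the parentheses is at most $\sup_I|g|$.

For a Brownian motion $B$, the probability of ever reaching the line $z(1+t)$, $z>0$, is $e^{-2z^2}$ (Doob, 1949). By scaling and symmetry, for fixed $x$ and $r$,
$$\mathbb P\big(|B(s)-B(x)|>z\sqrt r\,(1+|s-x|/r)\text{ for some }s\big)\le4e^{-2z^2}. \tag{4}$$

**Rescaling.** In Lemma 13 and in the proofs of Theorems 1, 8 and 9, we measure time in units of $h$ and replace each mean function $f$ by $h^{-k}f(h\,\cdot)$. We keep the symbols, so that $\sigma$, $\hat\sigma$ and $D_n$ are evaluated at the corresponding original time.

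The bounds on $k$-th derivatives and the widths $r(f,x)$ are unchanged. The observation period becomes $J=[0,u/h]$ and the tolerance becomes $\Delta'=n^\gamma\Delta$. Since $nh^{2k+1}=1$,
$$\sigma(x)D_n(x)=\min_\pm\Pi_{\pm\mu}\big(x,\Delta'\mp d(x)\big)\quad\text{if }|d(x)|<\Delta'. \tag{5}$$
Put
$$Z(s)=\frac1{\sqrt{nh}}\sum_{i\le nhs}\varepsilon_{i,n},\qquad F_n(s)=\frac1{nh}\Big(\sum_{i\le nhs}-\sum_{i\le nhx}\Big)(f-\mu)\Big(\frac i{nh}\Big).$$
Then (1) reads
$$|Z(s)-Z(x)-F_n(s)|\le q\hat\sigma(x)\sqrt r\,(1+|s-x|/r),\qquad s\in J_x:=J\cap[x-\log n,x+\log n]. \tag{6}$$

**Measurability.** The pairs of data and uncleared points form an analytic set. If a certified window exists, there is one that starts at a rational point or at the left end of a gap in the closure of the uncleared set. This leaves countably many universally measurable candidates, so $T_{n,u}$ is universally measurable. The event in Theorem 1 will be bounded by a measurable superset.

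### 6.1 Proofs of Section 3

The first lemma is a version of Lemma 3 of Heinrichs (2026b).

**Lemma 12.** Every closed set $U\subset[0,1]$ has a subset $Q$ with at most $N$ points such that each window meeting $U$ also meets $Q$.

*Proof.* Cover $[0,1]$ by $\lceil1/\delta\rceil$ closed intervals of length at most $\delta$. From each interval that meets $U$, take the first and the last point of $U$. A window containing a point $y\in U$ of such an interval also contains the segment between $y$ and one end of that interval. Hence it contains one of the two chosen points. ∎

**Lemma 13.** Under Assumption 1, there are a Brownian motion $B$, numbers $\eta_n\to0$ and events $\Omega_n$ with $\mathbb P(\Omega_n)\to1$ on which
$$|Z(s)-Z(x)-\sigma(x)\{B(s)-B(x)\}|\le\eta_n,\qquad|\hat\sigma(x)/\sigma(x)-1|\le\eta_n$$
for all $\mu\in\mathcal H(L)$ and all $x,s\in[0,1/h]$ with $|s-x|\le\log n$.

*Proof.* Enlarge the probability space so that the variables $V_i/\sqrt{nh}$ are the increments of $B$ on the grid $i/(nh)$. Replacing $\varepsilon_{i,n}$ by $\sigma(i/n)V_i$ changes $Z$ uniformly by $o_{\mathbb P}(1)$. By summation by parts, freezing $\sigma$ at $x$ changes the increments in question by at most $Ch\log n\,\sup_{[0,1/h]}|B|=o_{\mathbb P}(1)$. The oscillation of $B$ between grid points is uniformly $O_{\mathbb P}(\sqrt{\log n/(nh)})$. This proves the first bound.

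The mean contributes at most $L\ell^{1/2}(\ell/n)^k=o(1)$ to each $Y_j$. The coupling error contributes $o_{\mathbb P}(1)$ uniformly. The remaining terms are independent centered normal variables. Those used in $\hat\sigma^2(x)$ have variance $\sigma^2(x)+O(h\log n)$. By Bernstein's inequality, the average of their squares deviates from its mean by more than a fixed $\eta>0$ with probability at most $2\exp(-c_\eta\log^2n)$. There are at most $n$ such averages, which gives the second bound. ∎

**Proof of Theorem 1.** Let $Q$ be the set given by Lemma 12 for the points at which the signal is outside the open tolerance band. If a window that is not stable is certified, then some $x\in Q$ is cleared. The true mean is a candidate at $x$, so it fails the mask of width $1$ or $r(\mu,x)$ at that horizon, and hence at horizon one.

Both widths are deterministic, and $F_n=0$ for $f=\mu$. By (4), (6) and Lemma 13, the probability is at most $N\cdot2\cdot4e^{-2(q-o(1))^2}+\mathbb P(\Omega_n^c)=\alpha+o(1)$. ∎

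**Proof of Theorem 2.** Part 1 is trivial unless $\Gamma_n>C_*$. For $C_*<c<\Gamma_n$, there is a window with $\Lambda_n(W,c)<1$. Then $D_n>c$ on $W$, so that $(D_n-C_*)^2\ge(D_n-c)^2+(c-C_*)^2$ there. Hence $\Lambda_n(W,C_*)\le e^{-(c-C_*)^2/2}$. Apply Theorem 8 and let $c\uparrow\Gamma_n$.

If $\Gamma_n<c$, all windows satisfy $\Lambda_n(W,c)\ge1$. Apply Theorem 9 with $M=C(1+c)$. One of the two terms on its left-hand side is at least $\Psi(c+3)^N/2\ge\exp\{-C'(1+c)^2\}$, which proves part 2.

For part 3, fix an integer $j_*$. If $j-1\le\Gamma_n<j$ with $j\le j_*$, part 1 bounds the type II error by $C'e^{-(1+j)^2/4}+o(1)$. By part 2, this is at most $C'\mathcal R_n^{1/(4C)}+o(1)$. If $\Gamma_n\ge j_*$, the error is at most $10e^{-(j_*-C)_+^2/2}+o(1)$. Let $j_*\to\infty$ and enlarge $C$. ∎

**Proof of Theorem 3.** Statement 1 implies statement 3 by Theorem 2 (1). Statement 3 and Theorem 1 give $\limsup\mathcal R_n\le\alpha$ for every $\alpha$, and hence statement 2. Statement 2 implies statement 1 by Theorem 2 (2).

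For the last assertion, fix $c<0$ such that $\Psi(c+3)^N$ exceeds the $\limsup$ of the competitor's size. For each fixed $M$, the conclusion of Theorem 9 fails for large $n$, so its hypothesis fails too. By a diagonal argument, there are $M_n\to\infty$ and windows $W_n$ with $D_n>M_n$ on $W_n$ and $\Lambda_n(W_n,c)<1$.

Let $n'=\lceil(1+\eta)n\rceil$. Since $D_{n'}\ge\sqrt{1+\eta}\,D_n$, we have for large $n$
$$\tfrac12(D_{n'}-C_*)_+^2\ge\tfrac12(D_n-c)^2+M_n\quad\text{on }W_n. \tag{7}$$
A set that is separated at the scale belonging to $n'$ splits into boundedly many sets separated at the scale belonging to $n$. Thus $\Lambda_{n'}(W_n,C_*)=O(e^{-M_n})$, and Theorem 8 applies. ∎

**Proof of Corollary 5.** Under $H_0^{(u_n)}$, the event $\{\tilde u_n\le u_n\}$ is a false certification. Its indicator therefore satisfies statement 2 of Theorem 3. Moreover, $T_{n,u_n}=1$ implies $\hat u_n\le u_n$. ∎

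### 6.2 Proofs of Section 4

**Proof of Proposition 6.** Let $\chi$ be smooth and compactly supported with $\chi^{(m)}(0)=1$. Put $\psi_*(s)=al^m\chi((s-x)/l)$, where $l$ is a sufficiently large multiple of $a^{1/(k-m)}$. Then
$$\psi_*^{(m)}(x)=a,\qquad|\psi_*^{(k)}|\le(L-L_0)/2,\qquad\|\psi_*\|\le Ca^{1/(2\gamma)}. \tag{8}$$
This gives the bound on $\Pi_\mu$. Extended by zero to $a<0$, the function $\Pi_\mu(x,\cdot)$ is finite, convex and nondecreasing, and hence continuous.

The set $\mathcal C(x,a)$ is convex. It is closed in $L^2(J)$ by (3) and the Arzelà–Ascoli theorem. Hilbert space projection yields $\psi$ and (2).

Since $|\psi^{(k)}|\le2L$, inequality (3) on intervals of length $b$ gives $|\psi^{(j)}|\le Cb^{k-j}$. In particular $a\le Cb^{k-m}$, and (8) gives the reverse bound.

It remains to bound the support. By symmetry, we consider only points $y\in J$ with $y\ge x$. Put
$$E(y)=\int_{J\cap[y,\infty)}\psi^2,\qquad z(y)=\max_{0\le j<k}|\psi^{(j)}(y)|^{1/(k-j)}\le Cb .$$
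To the right of $y$, replace $\psi$ by its Taylor polynomial of degree $k-1$ at $y$, multiplied by a smooth cutoff that equals one near $y$ and vanishes beyond $y+Az(y)$. If $z(y)=0$, replace it by zero. For $A\ge1$, the new part has $k$-th derivative at most $C/A$ in absolute value. For a large constant $A$, this is at most $L-L_0$, so the modified function lies in $\mathcal C(x,a)$. Minimality gives
$$E(y)\le Cz(y)^{2k+1}. \tag{9}$$

Next apply (3) on $[y,y+\eta z(y)]$, with the index $j$ that attains $z(y)$. For a small constant $\eta$, the last term of (3) is at most half of the left-hand side. Provided that this interval lies in $J$, we obtain
$$z(y)^{2k+1}\le C\{E(y)-E(y+\eta z(y))\}. \tag{10}$$

Set $y_0=x$ and $y_{i+1}=y_i+\eta z(y_i)$, as long as $y_{i+1}\in J$. By (9) and (10), $E(y_i)\le\theta^ib^{2k+1}$ for a constant $\theta<1$. By (10), the step lengths are bounded by a geometric sequence, and all $y_i$ are at most $x+Cb$. If the sequence is infinite, then $E(\lim y_i)=0$. If it stops at $y_i$, then $J$ ends before $y_i+\eta z(y_i)\le x+Cb$. The claim follows in both cases. ∎

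**Proof of Proposition 7.** Apply (3) with $j=m$ on the subinterval of $I$ adjacent to $x$ whose length is a small multiple of $b$. Since $a\ge C^{-1}b^{k-m}$, this gives $\int_I\psi^2\ge C^{-1}\|\psi\|^2$.

As $|\psi|\le Cb^k$, short end pieces of $I$ carry only a small part of this integral. We can therefore choose smooth cutoffs $\chi,\chi_1$ with values in $[0,1]$ and the following properties. Both are supported in the interior of $I$, their $j$-th derivatives are bounded by $Cb^{-j}$ for $j\le k$, we have $\chi=1$ near the support of $\chi_1$, and
$$\int\chi_1\psi^2\ge c_1\|\psi\|^2$$
for a constant $c_1>0$. Fix a constant $\eta>0$ with $\eta|(\chi_1\psi)^{(k)}|\le L-L_0$. None of these choices depends on $\zeta\in(0,1)$.

Let $g=\nu-\mu-\phi$. Inequality (3) on subintervals of length $\zeta^{1/k}b$ gives $|g^{(j)}|\le C\zeta^{1/k}b^{k-j}$ on $I$ for $j<k$. Define
$$\tilde\phi=\phi+\chi g-\eta\chi_1\psi .$$
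This function agrees with $\phi$ near $x$. Near the support of $\chi_1$, we have $\mu+\tilde\phi=\nu-\eta\chi_1\psi$, whose $k$-th derivative is bounded by $L$. Elsewhere, Leibniz' rule gives
$$(\mu+\tilde\phi)^{(k)}=(1-\chi)(\mu+\phi)^{(k)}+\chi\nu^{(k)}+O(\zeta^{1/k}).$$
Thus $|(\mu+\tilde\phi)^{(k)}|\le L+C\zeta^{1/k}$ on $J$.

By (8), $(\tilde\phi+t\psi_*)/(1+t)\in\mathcal C(x,a)$ for $t=2C\zeta^{1/k}/(L-L_0)$. Since $\|\psi_*\|\le C\|\psi\|$, inequality (2) yields $\langle\psi,\tilde\phi\rangle\ge(1-C\zeta^{1/k})\|\psi\|^2$. Also $|\langle\psi,\chi g\rangle|\le\sqrt2\,\zeta\|\psi\|^2$. Hence
$$\langle\psi,\phi\rangle\ge\big(1+\eta c_1-C\zeta^{1/k}\big)\|\psi\|^2 .$$
Choose $\zeta$ small and $\vartheta=\eta c_1/2$. ∎

**Proof of Theorem 8.** Split the rescaled window into consecutive cells of length one, the last possibly shorter. For a cell $K$, put $D_K=\min\{\inf_KD_n,\log n\}$. We show that
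$$\mathbb P\big(\Omega_n\cap\{\text{some }x\in K\text{ is not cleared}\}\big)\le5\exp\{-\tfrac12(D_K-C_*)_+^2\}. \tag{11}$$
The theorem then follows by summation. The cells with $D_K=\log n$ contribute $o(1)$ in total. In the other cells, choose points that nearly attain $D_K$. The points from alternate cells form two separated sets, so these cells contribute at most $10\Lambda_n(W,C_*)$.

By enlarging $C_*$, we may assume that $D_K$ exceeds any given constant. Put $\sigma_K=\inf_K\sigma$, and define $b$ by $b^{k+1/2}=\sigma_KD_K$. Then $1\le b=o(\log n)$. Fix $y\in K$.

*Step 1: the directions.* By (5) and continuity, for each $x\in K$ and each sign there is an $a\in(0,\Delta'\mp d(x)]$ with $\Pi_{\pm\mu}(x,a)=b^{k+1/2}$. Let $\psi$ be the corresponding minimizer, and put $w=\pm\psi/\|\psi\|$. By Proposition 6, all these functions vanish outside $[y-Cb,y+Cb]$ and satisfy
$$\|w\|=1,\qquad|w|\le Cb^{-1/2},\qquad|w'|\le Cb^{-3/2}. \tag{12}$$
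Let $\xi=\sup_w\int_Jw\,dB$, with the integrals defined pathwise by integration by parts. Then $|\xi|\le Cb^{-1/2}\sup_{|s-y|\le Cb}|B(s)-B(y)|$, so $\mathbb E\xi\le C$. Each integral has variance one. The Borell–TIS inequality (Adler and Taylor, 2007, Theorem 2.1.1) gives
$$\mathbb P(\xi\ge C+z)\le e^{-z^2/2},\qquad z\ge0. \tag{13}$$

Let $G$ be the event that $|B(s)-B(y)|\le D_K\sqrt b\,(1+|s-y|/b)$ for all $s$. By (4), $\mathbb P(G^c)\le4e^{-2D_K^2}$. In view of (13), it suffices to prove that an uncleared point forces $\xi\ge D_K-C$ on $\Omega_n\cap G$.

*Step 2: consequences of the masks.* Let $x\in K$ be uncleared, and let $f$ be a candidate that passes both masks at $x$. Let $w$ be the direction belonging to $x$ and to the sign of $f^{(m)}(x)$. Put $\phi=f-\mu$ and $F(s)=\int_x^s\phi$. By (2),
$$\langle w,\phi\rangle\ge b^{k+1/2}. \tag{14}$$
On $\Omega_n\cap G$, the mask of width one gives
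$$|F_n(s)|\le Cb^{k+1}(1+|s-x|/b),\qquad s\in J_x. \tag{15}$$

We now replace the Riemann sum $F_n$ by $F$. Applying (3) to $F$ on unit intervals, with $k+1$ in place of $k$, we get
$$\sup_{J_x}|F_n-F|\le\frac{C\log n}{nh}\sup_{J_x}(|\phi|+|\phi'|)\le\frac{C\log n}{nh}\Big(1+\sup_{J_x}|F|\Big).$$
Together with (15), this first shows that $\sup_{J_x}|F|\le C\log^3n$, and then that $\sup_{J_x}|F_n-F|\le1$ for large $n$. Hence (15) also holds for $F$.

Applying (3) to $F$ on intervals of length $b$ now gives $|\phi|\le Cb^{k-1}r$ on $I(x,r)$ for $b\le r\le\log n$. Both $\mu$ and the Taylor polynomial of $f$ of degree $k-1$ are admissible choices of $\nu$ in the definition of $e$. Therefore
$$e(f,x,r)\le Cb^{k-1}r\quad(b\le r\le\log n),\qquad e(f,x,r)\le Lr^k\quad(1\le r\le\log n). \tag{16}$$

Finally, let $r\in\{1,r(f,x)\}$. By (6) and Lemma 13,
$$|\sigma(x)\{B(s)-B(x)\}-F(s)|\le C(\sqrt r+b/\sqrt r)\quad\text{for }s\in J,\ |s-x|\le Cb .$$
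Integrating by parts and using (12), we obtain
$$\sigma(x)\,\xi\ge\langle w,\phi\rangle-C\big(\sqrt{r/b}+\sqrt{b/r}\big). \tag{17}$$

*Step 3: the dichotomy.* Let $r_0$ be the power of two in $[b,2b)$, and let $\zeta,\vartheta$ be as in Proposition 7.

Suppose first that $e(f,x,r_0)\ge\zeta b^k$. Then the maximizer $r=r(f,x)$ satisfies
$$r^{-3/2}e(f,x,r)\ge2^{-3/2}\zeta b^{k-3/2}.$$
Since $k\ge2$, the second bound in (16) gives $r\ge b/C$. The first bound gives $r\le Cb$. By (14) and (17), $\sigma(x)\xi\ge b^{k+1/2}-C$.

Suppose instead that $e(f,x,r_0)<\zeta b^k$. The interval $I(x,r_0)$ lies in $J$, so Proposition 7 gives $\langle w,\phi\rangle\ge(1+\vartheta)b^{k+1/2}$. Using (17) with $r=1$,
$$\sigma(x)\xi\ge(1+\vartheta)b^{k+1/2}-C\sqrt b\ge b^{k+1/2}-C'.$$

In both cases $\sigma(x)\xi\ge\sigma_KD_K-C$. Since $\sigma(x)/\sigma_K=1+O(h)$ and $D_K\le\log n$, it follows that $\xi\ge D_K-C$. This proves (11). ∎

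For the test with one mask, (14) and (17) with $r=1$ give (11) with $C_*$ replaced by $C(1+D_K^{1/(2k+1)})$. This loss is $o(D_K)$ as $D_K\to\infty$, so it does not affect (7). This proves the claim in Remark 4.

**Proof of Theorem 9.** If $\mu\in H_0^{(u)}$, then $\alpha'+\beta'\ge1$ and the claim holds. We may therefore assume that $\mu$ has a stable window. By (3) and Taylor's theorem, the signal in original units is then Lipschitz with a constant $C$. We construct a prior on $H_0^{(u)}$.

*Step 1: points close to the null hypothesis.* By (5) and Proposition 6, the set $\{D_n\le M\}$ is contained in the closed set
$$U=\{x\in J:|d(x)|\ge\Delta'-a_M\},\qquad a_M=CM^{2\gamma}.$$
Let $Q\subset U$ be given by Lemma 12, and put $l=C_1M^{2/(2k+1)}$ for a large constant $C_1$.

There is a translate of $l\mathbb Z$ at distance at least $l/(4N)$ from all points of $Q$, because each point excludes at most a fraction $1/(2N)$ of the translates. For large $n$, the Lipschitz bound shows that $d$ has the same sign at all points of $Q$ in one grid interval.

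Fix a smooth $\chi$ supported in $(0,1)$ with $\chi^{(m)}=1$ on $[1/(4N),1-1/(4N)]$. On each grid interval $[s_0,s_0+l]$ that meets $Q$, put $\psi_0(s)=\pm a_Ml^m\chi((s-s_0)/l)$, with that common sign. Put $\psi_0=0$ elsewhere. For $C_1$ large,
$$|\psi_0^{(k)}|\le L-L_0,\qquad\|\psi_0\|\le CM,\qquad|d+\psi_0^{(m)}|\ge\Delta'\ \text{ on }Q. \tag{18}$$

*Step 2: disjoint perturbations at the other points.* For $x$ with $M<D_n(x)\le\log n$, let $\mu+\psi_x$ attain the infimum that defines $D_n(x)$. Define the level and the weight of $x$ by
$$j(x)=\lceil D_n(x)\rceil+1,\qquad\omega(x)=\exp\{-\tfrac12(j(x)-c-3)^2\}.$$
Since $M\ge C(1+|c|)$, the weight decreases with the level, and
$$\exp\{-\tfrac12(D_n(x)-c)^2\}\le\omega(x)\,e^{-(D_n(x)-c-1/2)}\le\omega(x)\,e^{-j(x)/2}. \tag{19}$$
By Proposition 6, there is a constant $C_2$ such that $\psi_x$ is supported within distance $C_2j(x)-1$ of $x$, and $\psi_0$ within distance $C_2M-1$ of $Q$.

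Process the levels $j$ in increasing order. At level $j$, select a maximal set of points of that level whose distances from each other, from $Q$ and from all previously selected points exceed $2C_2j$. Finitely many points are selected. The supports of $\psi_0$ and of the selected $\psi_y$ are at least one apart. By maximality, every point of level $j$ is within $2C_2j$ of $Q$ or of a selected point of level at most $j$. Write $\omega(A)$ for the total weight of the selected points in a set $A$.

Let $W$ be a window that misses $U$. By hypothesis, $\Lambda_n(W,c)\ge1$. Points with $D_n>\log n$ contribute $o(1)$ to this sum. Hence there is a $1$-separated set $S\subset W$ with $M<D_n\le\log n$ on $S$, over which the left-hand side of (19) sums to at least $1/2$.

Assign each $x\in S$ to a point within distance $2C_2j(x)$ that is either in $Q$, or an endpoint of $W$, or a selected point of $W$ of level at most $j(x)$. This is possible, because any selected point outside $W$ is further from $x$ than one of the endpoints. At most $4C_2j+1$ points of level $j$ are assigned to any one point. Since all weights are at most one, (19) gives
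$$\frac12\le\{N+2+\omega(W)\}\sum_{j>M}(4C_2j+1)e^{-j/2}.$$
If $M$ exceeds a suitable constant, it follows that
$$\omega(W)\ge8\quad\text{for every window }W\text{ that misses }U. \tag{20}$$

*Step 3: meeting every window.* Partition $J$ into at most $N/2$ consecutive intervals of length $\delta/h$, the last possibly shorter. In each interval of weight at least four, form two groups: the shortest initial run and the shortest terminal run of selected points that have weight at least one. Each run has weight below two, so the two runs are disjoint. There are at most $N$ groups.

A window consists of a terminal segment of one partition interval and an initial segment of the next. If it misses $U$, then by (20) one of these segments has weight at least four, and so contains a whole group.

Choose one point $y_G$ from each group $G$, independently and with probabilities $\pi_y=\omega(y)/\omega(G)$. Put
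$$f=\mu+\psi_0+\sum_G\psi_{y_G}.$$
Because the supports are disjoint, $|f^{(k)}|\le L$, and $|f^{(m)}|\ge\Delta'$ on $Q$ and at every $y_G$. Each window in $J$ contains one of these points. Extended beyond $J$ by its Taylor polynomial, $f$ belongs to $H_0^{(u)}$.

*Step 4: the likelihood ratio.* Let $\mathcal W$ be the invertible linear map that sends the errors to their innovations $V_i$, $i\le nu$. We apply it to functions through their values at the design points, in original units. Under $\mathbb P_f$, the vector $\mathcal W(X-\mu)$ is normal with mean $\mathcal W(f-\mu)$ and identity covariance.

Each row of $\mathcal W$ involves at most $p_0+1$ consecutive observations. The vectors $\mathcal W\psi_0$ and $\mathcal W\psi_y$, for selected $y$, therefore have disjoint supports. For a function $g$ in original units and $i>p_0$,
$$(\mathcal Wg)_i=g(i/n)/\sigma(i/n)+O(\sup|g'|/n),$$
and the first $p_0$ entries are $O(\sup|g|)$. By Proposition 6, (18) and the Lipschitz continuity of $\sigma$, the Euclidean norms of these vectors satisfy $v_0\le CM$ and, uniformly, $v_y=D_n(y)+o(1)$. With $c'=c+3$, we thus have $|c'|\le v_y\le j(y)$.

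We use a truncated second moment argument, as in Ingster and Suslina (2003). Let $\xi_0$ and $\xi_y$ be the coordinates of $\mathcal W(X-\mu)$ along these orthogonal directions. Under $\mathbb P_\mu$, they are independent and standard normal. The likelihood ratio of the mixture with respect to $\mathbb P_\mu$ is at least
$$\mathcal L=e^{v_0\xi_0-v_0^2/2}\prod_G\sum_{y\in G}\pi_y\mathcal L_y,\qquad\mathcal L_y=e^{v_y\xi_y-v_y^2/2}\,\mathbf 1\{\xi_y\le v_y-c'\},$$
where the first factor is one if $\psi_0=0$. We have $\mathbb E_\mu\mathcal L_y=\Psi(c')$ and
$$\mathbb E_\mu\mathcal L_y^2=e^{v_y^2}\,\Psi(v_y+c')\le e^{(v_y-c')^2/2}\le1/\omega(y).$$
The factor belonging to $G$ therefore has second moment at most $1+\sum_y\pi_y^2/\omega(y)=1+1/\omega(G)\le2$. Hence
$$\mathbb E_\mu\mathcal L\ge\Psi(c')^N,\qquad\mathbb E_\mu\mathcal L^2\le2^Ne^{CM^2}.$$
For any test $T$ with errors $\alpha'$ and $\beta'$, the Cauchy–Schwarz inequality gives
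$$\alpha'\ge\mathbb E_\mu[T\mathcal L]\ge\mathbb E_\mu\mathcal L-\big(\beta'\,\mathbb E_\mu\mathcal L^2\big)^{1/2},$$
which proves the theorem. ∎

### 6.3 Proofs of Section 5

We return to the original units, and put $a_n(x)=n^\gamma(\Delta-|d(x)|)_+$. By (5) and Proposition 6,
$$\min\{C^{-1}a_n(x)^{1/(2\gamma)},\log n\}\le D_n(x)\le Ca_n(x)^{1/(2\gamma)}. \tag{21}$$
This has two consequences.

(a) If every window contains a point with $a_n\le A$, then $\Gamma_n\le CA^{1/(2\gamma)}$.

(b) Suppose that $a_n(x)\ge A_n+c_0\lfloor\operatorname{dist}(x,\mathcal E_n)/h\rfloor$ on a window $W_n$, where $A_n\to\infty$ and the sets $\mathcal E_n$ have bounded cardinality. Then $\Gamma_n\to\infty$. Indeed, for every fixed $c$,
$$\Lambda_n(W_n,c)\le2|\mathcal E_n|\sum_{j\ge0}\exp\Big\{-\tfrac12\big(C^{-1}(A_n+c_0j)^{1/(2\gamma)}-c\big)_+^2\Big\}+o(1)\to0 .$$

**Proof of Proposition 10.** Every window contains a point with $a_n\le n^\gamma\rho_n$, and $n^\gamma=h^{-(k-m)}$. Part 1 thus follows from (a), (b) and Theorem 3.

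In part 2, the condition $p>k-m$ and Taylor's theorem give $\mu^{(k)}(x_0)=0$. For any $\eta>0$, we therefore have $|\mu^{(k)}|\le\eta$ near $x_0$. A perturbation supported there is feasible if its $k$-th derivative is bounded by $L-\eta$, and only if it is bounded by $L+\eta$.

By Proposition 6, both our minimizers and the minimizer defining $\kappa$ are localized. Scaling therefore shows that, for either sign, the cost of a rescaled displacement $a$ is
$$(1+o(1))\,\kappa L\,(a/L)^{1/(2\gamma)},$$
uniformly for $0<a\le\log n$ and for locations tending to $x_0$. Put $\lambda=1-(k-m)/p$. For $a=n^\gamma\rho_n^*$, this cost divided by $\sigma(x_0)$ equals $(1+o(1))\{2\lambda\log(1/h)\}^{1/2}$.

Suppose that $\liminf\rho_n/\rho_n^*>1$, and let $W$ be the optimal window whose only contact point is $x_0$. By (21), $D_n\ge\log n$ at the points of $W$ with $|x-x_0|>h^{1-\lambda}\log n$. An $h$-separated set has $O(h^{-\lambda}\log n)$ other points. At these, $D_n^2\ge2\lambda'\log(1/h)$ for some $\lambda'>\lambda$. Hence $\Lambda_n(W,c)\to0$ for every $c$, and $\Gamma_n\to\infty$.

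Suppose that $\limsup\rho_n/\rho_n^*<1$. For $|x-x_0|\le h^{1-\lambda}$, we have $a_n(x)\le n^\gamma\rho_n+O(1)$, so $D_n^2(x)\le2\lambda'\log(1/h)$ for some $\lambda'<\lambda$. This neighborhood contains at least $h^{-\lambda}$ separated points. Every window containing it therefore has $\Lambda_n(W,0)\ge1$. By compactness, all other windows contain a point with $|d|\ge\Delta_n$ for large $n$. Thus $\Gamma_n=0$. In both cases Theorem 3 completes the proof. ∎

**Proof of Proposition 11.** By monotonicity, we may assume that $0\le A_nn^{-\gamma}\to0$. Let $u_n$ be the last design point not after $\tau+\delta+A_nn^{-\gamma}$. On $W_n=[u_n-\delta,u_n]$,
$$a_n(x)\ge c_0(A_n-1)+c_0(x-u_n+\delta)/h .$$
If $A_n\to\infty$, then (b) and Theorem 3 give the first claim.

If $A_n$ is bounded, every window in $[0,u_n]$ either is not stable or starts within $A_nn^{-\gamma}$ of $\tau$. Since $d$ is Lipschitz, (a) shows that $\Gamma_n$ is bounded. A rule that meets the deadline with vanishing error probabilities would satisfy statement 2 of Theorem 3, which is impossible. ∎
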